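# The Finite-Time Turnpike Property in Machine Learning for Finite Data Sets and All Penalty Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** A training problem has the finite-time turnpike property if its optimal states arrive at the target before the terminal time and then rest there. For neural ordinary differential equations with quadratic regularization, Gugat obtained this property for one sample, a large penalty weight, and a tracking term that contains the derivative of the state and starts at a time $t_0>0$. We remove all four restrictions. Our result holds for every finite data set that can be fitted, every width, every non-affine Lipschitz activation function, and a class of convex losses that includes the $\ell^1$ loss and the hinge loss. It also gives an estimate for all suboptimal controls. We determine the order of the critical time horizon for large weights. For Gugat's problem with $t_0=0$, which was left open, the property holds for large weights if and only if $T>1$.

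**Keywords:** neural ODE; finite-time turnpike property; simultaneous control; non-smooth loss; maximum principle

## 1. Introduction

We study $N$ samples that are transported by the same continuous-time ResNet of width $p\ge1$:

$$\mathbf S\quad\begin{cases}x_k(0)=x_k^0\in\mathbb R^d,\\ x_k'(t)=\sum_{i=1}^p\sigma\big(a_i(t)^\top x_k(t)+b_i(t)\big)\,w_i(t),\end{cases}\qquad k\in\{1,\dots,N\}.$$

The control is $u=(W,A,b)$, where $W$ and $A$ have the columns $w_i,a_i\in\mathbb R^d$. With $n=dN$ and $x=(x_1,\dots,x_N)\in\mathbb R^n$, we write $\mathbf S$ as $x'=f(x,u)$. We denote Euclidean norms by $\|\cdot\|$ and the $\ell^1$ norm by $|\cdot|$, and we put $r(u)=\frac12\|u\|^2$.

The inputs $x_k^0$ are pairwise distinct. Let $\mathcal D_0$ be the connected component of $\{x: x_k\ne x_l\text{ for }k\neq l\}$ that contains $x^0$. For $d\ge2$ this is the whole set. For $d=1$ it consists of the configurations that are ordered like $x^0$.

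Let $E:\mathbb R^n\to[0,\infty)$ be a loss function with zero set $K$. Throughout the paper we assume the following, with constants $L,\kappa>0$.

* **(A1)** The function $\sigma$ is $L$-Lipschitz and not affine. If $N=1$, "not affine" may be replaced by $\sigma\not\equiv0$.
* **(A2)** The function $E$ is convex and $L$-Lipschitz, and $E(x)\ge\kappa\operatorname{dist}(x,K)$.
* **(A3)** $K\cap\mathcal D_0\neq\emptyset$.

Assumption (A1) admits tanh, the logistic function and the ReLU. By Hoffman's error bound [1], (A2) holds for every convex piecewise affine loss with $K\ne\emptyset$. Examples are $E(x)=|x-y|$ and the hinge loss of a fixed nonzero linear classifier. For $d\ge 2$, (A3) holds in the first example if the targets $y_k$ are distinct, and in the second for every labeling. If (A3) fails, then by (5) below no trajectory meets $K$.

For $t_0\ge0$, $\gamma>0$, $\beta\ge0$ and $t_0\le s\le T$ define

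$$J_{s,T}(u)=\int_s^T r(u)+\gamma E(x)+\beta|x'|\,dt,\qquad J_T(u)=\int_0^{t_0}r(u)\,dt+J_{t_0,T}(u).$$

The training problem is

$$\mathbf P(T):\quad\min_{u\in L^2(0,T)}J_T(u).$$

Let $v(T)$ denote its infimum. Restricting controls shows that $v$ is nondecreasing, and extending them by zero shows that $v$ is right-continuous. We define the *critical horizon*

$$T_*=\inf\{T\ge t_0:\ v(T)=\sup v\}\in[t_0,\infty].$$

If $T_*$ is finite, then $v(T_*)=\sup v$. Our main result says that $T_*$ is always finite and that, for $T>T_*$, optimal states have zero loss from the time $T_*$ on.

The closest earlier result is Theorem 1 of Gugat [2]. It concerns $N=1$, $E(x)=|x-y|$, $t_0>0$ and sufficiently large $\beta=\gamma$, and it leaves the case $t_0=0$ open. There the arrival time is prescribed and enforced by an exact penalty, an approach developed for linear systems by Gugat, Schuster and Zuazua [3]. The latter paper also treats plain $L^1$ tracking for scalar linear equations.

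For several samples, exponential turnpike estimates are known for quadratic tracking under controllability assumptions [4,5]. With an $L^1$ control cost and bounded controls, optimal controls vanish after a stopping time, and the remaining loss is bounded by $O(1/T)$ [6]. Exponential estimates and sparsity for semiautonomous systems are studied in [7]. Bounds on the depth needed to reach a given positive loss level are proved in [8]. These results do not give zero loss in finite time. Exact simultaneous controllability is studied in [9,10], and [10] proposes to combine it with turnpike theory.

## 2. The Finite-Time Turnpike Property

**Theorem 1.** *For all $t_0\ge0$, $\gamma>0$ and $\beta\ge0$ we have $T_*<\infty$. For every $T>T_*$ and every control $u\in L^2(0,T)$,*

$$J_{T_*,T}(u)\le J_T(u)-v(T).\tag{1}$$

*In particular, every solution of $\mathbf P(T)$ satisfies $u=0$ almost everywhere on $(T_*,T)$ and*

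$$x(t)=x(T_*)\in K,\qquad t\in[T_*,T].$$

*Up to extension by zero, the set of solutions is the same for all $T>T_*$.*

Inequality (1) does not presuppose that a minimizer exists. It says that an $\varepsilon$-optimal control incurs a total cost of at most $\varepsilon$ after the time $T_*$.

The proof shows that the time needed to halve the loss is bounded, and then that these halving times have a bounded sum. The second fact comes from a geometric property of the adjoint state. We need relaxed controls and three lemmas. The letters $C$ and $c$ denote positive constants that may change from line to line.

A *mixture* is a tuple $\mu=(\alpha_j,u_j)_{j=1}^{n+2}$ with weights $\alpha_j\ge0$, $\sum_j\alpha_j=1$, and control values $u_j$, its *atoms*. Put $\ell(x,u)=r(u)+\beta|f(x,u)|$. We extend $f$, $r$ and $\ell$ to mixtures by averaging, for example $\ell(x,\mu)=\sum_j\alpha_j\ell(x,u_j)$. A *relaxed control* is a bounded measurable mixture-valued function. Its state solves $x'=f(x,\mu)$, and its running cost is $r$ before $t_0$ and $\ell+\gamma E$ afterwards.

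By the relaxation theorem [11, Chapter 2], the state of a relaxed control and the primitives of $r$ and $\ell$ along it are uniform limits of those of ordinary controls. Conversely, for $u\in L^2$ the states and costs of the truncations $u\,1_{\{\|u\|\le M\}}$ converge to those of $u$, by (2)–(4) below and Gronwall's lemma. Hence $v(T)$ is also the infimum over relaxed controls.

Since $\sum_i\|w_i\|\,\|(a_i,b_i)\|\le r(u)$, we have

$$\|f(x,\mu)-f(z,\mu)\|\le L\,r(\mu)\|x-z\|,\tag{2}$$

$$|\ell(x,\mu)-\ell(z,\mu)|\le\beta\sqrt n\,L\,r(\mu)\|x-z\|,\tag{3}$$

$$\|f(x,\mu)\|\le C\big(\sqrt{r(\mu)}+(1+\|x\|)\,r(\mu)\big).\tag{4}$$

Along trajectories we also have

$$\|x_k'-x_l'\|\le L\,r(\mu)\|x_k-x_l\|.\tag{5}$$

Thus the distances between samples change by a factor between $\exp(-L\int r)$ and $\exp(L\int r)$. By (4), a bound on $\int r$ bounds the state on bounded time intervals. For $\rho>0$ let

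$$\mathcal D(\rho)=\{x:\ \rho\le\|x_k-x_l\|\le1/\rho\text{ for all }k\ne l\}.$$

The first lemma produces prescribed velocities by interpolation, as is done for wide networks in [10]. Mixtures make this possible for every width.

**Lemma 1.** *For each $\rho>0$ there exist $\delta,C>0$ with the following property. For each $x\in\mathcal D(\rho)$ there is a mixture $\mu_x(z,V)$, defined and continuous for $\|z-x\|\le\delta$ and $V\in\mathbb R^n$, such that $f(z,\mu_x(z,V))=V$ and all atoms satisfy*

$$r(u_j)\le C\big((1+\|x\|)^2+\|V\|^2\big),\qquad |f(z,u_j)|\le C\|V\|.$$

**Proof of Lemma 1.** For a continuous non-polynomial $\sigma$ and distinct points $x_k$, the vectors $(\sigma(a^\top x_k+b))_{k=1}^N$ with $(a,b)\in\mathbb R^{d+1}$ span $\mathbb R^N$ [12, Theorem 5.1]. This applies because a Lipschitz polynomial is affine. For $N=1$ it only requires $\sigma\not\equiv0$.

So there are pairs $(a_j,b_j)$, $j\le N$, for which the matrix $\Sigma(z)=(\sigma(a_j^\top z_k+b_j))_{k,j}$ is invertible, with bounded inverse, for $z$ near $x$. Define $w_j$ by

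$$\frac1N\sum_{j=1}^N\Sigma_{kj}(z)\,w_j=V_k,\qquad k\le N.$$

Then $\|w_j\|\le C\|V\|$. Let $u_j$ consist of the single neuron $(w_j,a_j,b_j)$, with all other parameters zero, and give it the weight $1/N$. The remaining atoms and weights are zero.

The set $\{x\in\mathcal D(\rho):x_1=0\}$ is compact, so $\delta$ and $C$ can be chosen uniformly on it. For general $x$, translate all samples by $-x_1$ and replace the resulting $b_j$ by $b_j-a_j^\top x_1$. □

By (A3), a polygon in $\mathcal D_0$ joins $x^0$ to $K$. By Lemma 1, a relaxed control can follow it with constant speed in any time $\tau>0$ and then stop. Hence

$$\sup v\le C\,(\tau+\tau^{-1}+\beta+\gamma\tau).\tag{6}$$

The next lemma is a geometric tool. It is related to the length estimates for self-contracted curves in [13–15]. We borrow from this theory the use of finite nets of directions and of an induction over dimensions.

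**Lemma 2.** *For $m\ge1$ and $c\in(0,1]$ there is a number $\Lambda$ with the following property. Let $z_0,\dots,z_{j_*}\in\mathbb R^m$. Suppose that for each $j<j_*$ there are $\tau_j>0$ and $g_j$ in the closed unit ball $\mathbb B$ with*

$$\|z_{j+1}-z_j\|\le\tau_j,\qquad g_j\cdot(z_l-z_j)\ge c\,\tau_j\quad\text{for all }l>j.$$

*Then $\sum_j\tau_j\le\Lambda\Delta$, where $\Delta$ is the diameter of $\{z_0,\dots,z_{j_*}\}$.*

**Proof of Lemma 2.** A *block* is a nonempty set $I$ of consecutive indices below $j_*$. Its weight is $\tau(I)=\sum_{j\in I}\tau_j$. We say that $I$ has *type $(k,c)$* if there are a point $z_I\in\{z_j:j\in I\}$ and a $k$-dimensional closed affine disc $D_I\subset\mathbb B$ of radius $c$ such that

$$g\cdot(z_l-z_I)\ge c\,\tau(I)\qquad\text{for all }g\in D_I,\ l>\max I.$$

A disc of dimension zero is a point.

We claim that, for all $c\in(0,1]$, each chain of adjacent blocks of type $(k,c)$ has total weight at most $\Lambda_k(c)\Delta$. The case $k=0$ gives the lemma. For $k=m+1$ there are no such blocks. Let $k\le m$ and assume the claim for $k+1$.

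Choose $\nu=\nu(m,c)$ such that every subset of $2\mathbb B$ contains a $c/2$-net with at most $\nu$ points, and put $\eta=c/(4\nu)$. Call a chain a *run* if all its discs lie in the closed $\eta$-neighborhood of the affine hull $\Pi$ of its first disc.

*Step 1: Runs.* Let $R$ be a run, and fix such a net in $\Pi\cap2\mathbb B$. The component normal to $\Pi$ of a radius vector of a disc of $R$ has length at most $\eta\le c/2$. The disc and $\Pi$ have the same dimension. So the orthogonal projection of the disc contains a ball of $\Pi$ with radius $c/2$ and center in $2\mathbb B$, and hence a net point. Thus each disc of $R$ has a point within distance $\eta$ of the net.

By the pigeonhole principle, there are blocks $I_1<\dots<I_s$ of $R$ with total weight at least $\tau(R)/\nu$ and vectors $g^i\in D_{I_i}$ with $\|g^i-g^s\|\le2\eta$. For $l>\max R$, write

$$z_l-z_{I_1}=(z_l-z_{I_s})+\sum_{i<s}(z_{I_{i+1}}-z_{I_i}).$$

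Since $\sum_{i<s}\|z_{I_{i+1}}-z_{I_i}\|\le\tau(R)$, we obtain

$$g^s\cdot(z_l-z_{I_1})\ge c\sum_{i\le s}\tau(I_i)-2\eta\,\tau(R)\ge2\eta\,\tau(R).\tag{7}$$

In particular, $\tau(R)\le\Delta/(2\eta)$.

*Step 2: Merging.* Take the longest initial run $R$ of the given chain. If another block $I'$ follows, put $\hat I=R\cup I'$. One of $R$ and $I'$ carries at least half of the weight of $\hat I$. By (7) or by the type of $I'$, there are $g\in\mathbb B$ and $i\in\hat I$ with

$$g\cdot(z_l-z_i)\ge\eta\,\tau(\hat I),\qquad l>\max\hat I.$$

By maximality of $R$, some $g'\in D_{I'}$ has distance greater than $\eta$ from $\Pi$. Let $D$ be the first disc of $R$, with center $\bar g$. The convex hull of $D\cup\{g'\}$ contains all points $\bar g+(\frac12+\lambda)(g'-\bar g)+\omega$ with $|\lambda|\le\frac14$, $\omega$ parallel to $\Pi$ and $\|\omega\|\le c/4$. Hence it contains a $(k+1)$-dimensional disc $D'$ of radius $c\eta/12$.

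Each $g''\in D\cup\{g'\}$ satisfies $g''\cdot(z_l-z_j)\ge0$ for some $j\in\hat I$, and therefore $g''\cdot(z_l-z_i)\ge-\tau(\hat I)$. By convexity the last inequality holds on $D'$. So every element $\hat g$ of the disc $(1-\frac\eta4)g+\frac\eta4D'\subset\mathbb B$ satisfies

$$\hat g\cdot(z_l-z_i)\ge\tfrac\eta2\,\tau(\hat I).$$

Thus $\hat I$ has type $(k+1,c')$ with $c'=c\eta^2/48$.

Repeating this step splits the chain into a chain of blocks of type $(k+1,c')$, followed by at most one run. The claim follows with $\Lambda_k(c)=\Lambda_{k+1}(c')+1/(2\eta)$. □

To bound $T_*$, we construct for each $T\in(t_0,T_*)$ a relaxed control that we call a *test solution*. Choose $0<\varepsilon\le\min\{1,1/\gamma\}$ with $v(T)+\varepsilon<\sup v$, and a relaxed control with cost at most $v(T)+\varepsilon$. Keep it on $[0,t_0]$. On $[t_0,T]$ replace it by a control that is optimal among the relaxed controls whose atoms have norm at most $M$. Such a control exists by Filippov's theorem [11, Chapter 2], since the control set is compact and the sets of values of $(f,\ell)$ are convex by Carathéodory's theorem.

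We take $M$ so large that the original control and all comparison controls used below are admissible. This is possible because, by (4), the states and the comparison velocities have bounds that do not depend on $M$.

For a test solution $\mu$ with state $x$, put

$$e(t)=E(x(t)),\qquad U(t)=\int_t^T\ell(x,\mu)+\gamma e\,ds.$$

We have **$e>0$ on $[t_0,T]$**. Otherwise we could switch off the control at a zero of $e$ and obtain $\sup v\le v(T)+\varepsilon$.

The problem on $[t_0,T]$ is autonomous, has a free endpoint, and has data that are Lipschitz in $x$. Define the continuous function

$$H(x,q)=\max_{\|u\|\le M}\big(q\cdot f(x,u)-\ell(x,u)\big)\ge0.$$

The non-smooth maximum principle [11, Theorem 6.2.1] gives an absolutely continuous $q$ with $q(T)=0$ and the following three properties. For almost every $t$, the mixture $\mu(t)$ attains the value $H(x(t),q(t))$. The function $H(x,q)-\gamma e$ is constant. Finally, $-q'$ belongs almost everywhere to the Clarke gradient in $x$ of $q\cdot f-\ell-\gamma E$. With $H(x,0)=0$, the sum rule, (2) and (3), this yields

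$$H(x(t),q(t))=\gamma\,(e(t)-e(T)),\qquad t\in[t_0,T],\tag{8}$$

$$q'=\gamma\xi+\zeta,\qquad\xi\in\partial E(x),\qquad\|\zeta\|\le L(\|q\|+\beta\sqrt n)\,r(\mu)\quad\text{a.e.}\tag{9}$$

Let $x(t)\in\mathcal D(\rho)$. Testing $H$ with Lemma 1 and unit vectors $V$ gives

$$\|q(t)\|\le\gamma e(t)+C\big((1+\|x(t)\|)^2+\beta\big).\tag{10}$$

If moreover $e(t)\le\kappa\delta$, we can move on a segment to the nearest point of $K$ with speed $\vartheta=\sqrt{1+\gamma e(t)}$ and stop there. This takes a time of at most $e(t)/(\kappa\vartheta)$, and $E\le e(t)$ on the segment by convexity. Comparison with this control, cut off at $T$ if necessary, gives

$$U(t)\le C(1+\|x(t)\|)^2\,e(t)\,\big(\beta+\sqrt{1+\gamma e(t)}\big).\tag{11}$$

The constants in (10) and (11) depend on $\rho$ but not on $T,\beta,\gamma,M$.

**Lemma 3.** *For each $B\ge1$ there is a constant $C_B$, independent of $T,\beta,\gamma,M$, with the following property. Let $\beta\le B$ and $\gamma\ge1/B$. Suppose that a test solution satisfies, for some $t_1\in[t_0,T]$,*

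$$x(t_1)\in\mathcal D(1/B),\qquad\|x(t_1)\|\le B,\qquad U(t_1)\le B,\qquad\gamma e(t_1)\le B.$$

*Then $T-t_1\le C_B/\gamma$.*

**Proof of Lemma 3.** We work on $[t_1,T]$, write $r=r(\mu(t))$, and allow constants to depend on $B$.

*Step 1: Bounds for the state.* By (5), the state stays in $\mathcal D(\rho)$ with $\rho=\exp(-LB)/B$. We claim that

$$U(t)\le C(1+\|x(t)\|)^2e(t).$$

If $e(t)>\kappa\delta$, this follows from $U\le B$. If $e(t)\le\min\{\kappa\delta,e(t_1)\}$, it follows from (11). In particular it holds at $t_1$. If $e(t)>e(t_1)$, it follows from $U(t)\le U(t_1)\le Ce(t_1)$.

On $[t_1,T)$ we have $U>0$. Put $\varphi=-(\sqrt U)'$. Then

$$2\sqrt U\,\varphi\ge r+\gamma e\ge2\sqrt{\gamma e\,r}.$$

Hence $r\le2\sqrt B\,\varphi$ and $\sqrt r\le C(1+\|x\|)\varphi$. By (4), $\|x'\|\le C(1+\|x\|)\varphi$. Since $\int_t^T\varphi=\sqrt{U(t)}\le\sqrt B$, Gronwall's lemma gives $\|x\|\le C$. Consequently,

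$$\int_t^Tr\,ds\le U(t)\le Ce(t),\qquad\int_t^T\|x'\|\,ds\le C\sqrt{e(t)}.\tag{12}$$

*Step 2: Halving times.* Put $e_j=2^{-j}e(t_1)\le 2^{-j}B^2$. Let $t_1=s_0<s_1<\dots<s_{j_*}$ be the first times at which $e$ takes the values $e_j$. Only finitely many of these values are taken, because $\min e>0$. Put $s_{j_*+1}=T$ and

$$h_j=\gamma(s_{j+1}-s_j),\qquad 0\le j\le j_*.$$

On $[s_j,s_{j+1}]$ we have $e\ge e_j/2$. So (12) gives $h_je_j/2\le U(s_j)\le Ce_j$, that is, $h_j\le C$.

By (10), $\|q(s_j)\|\le C$. Applying Gronwall's lemma to (9) on each interval $[s_j,s_{j+1}]$ separately yields $\|q\|\le C$ on $[t_1,T]$. Thus $\|\zeta\|\le Cr$ and

$$\|q(s_{j+1})-q(s_j)\|\le Lh_j+Ce_j.\tag{13}$$

*Step 3: Progress of the adjoint state.* Let $j<l\le j_*$ and let $\bar x$ be the point of $K$ nearest to $x(s_j)$. By (A2) and (12), for $t\in[s_j,s_l]$ we have

$$\|x(t)-x(s_l)\|+\|x(t)-\bar x\|\le C\sqrt{e_j}.$$

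Moreover $e(t)\ge e(s_l)$. So for almost every such $t$, (8) implies

$$\begin{aligned}q(t)\cdot x'(t)-\ell(x(t),\mu(t))&=H(x(t),q(t))\ \ge\ H(x(s_l),q(s_l))\\&\ge q(s_l)\cdot f(x(s_l),\mu(t))-\ell(x(s_l),\mu(t)).\end{aligned}$$

With (2) and (3) we obtain

$$(q(t)-q(s_l))\cdot x'(t)\ge-C\sqrt{e_j}\,r.$$

By convexity, $\xi\cdot(x(t)-\bar x)\ge e(t)$. Therefore

$$q'(t)\cdot(x(t)-\bar x)\ge\gamma e(t)-C\sqrt{e_j}\,r.$$

The left-hand sides of the last two inequalities add up to the derivative of $(q(t)-q(s_l))\cdot(x(t)-\bar x)$. Integration over $[s_j,s_l]$ and (12) give

$$(q(s_l)-q(s_j))\cdot(x(s_j)-\bar x)\ge\tfrac12h_je_j-Ce_j^{3/2}.$$

The vector $g_j=\kappa(x(s_j)-\bar x)/e_j$ does not depend on $l$, has norm at most $1$, and satisfies

$$g_j\cdot(q(s_l)-q(s_j))\ge\tfrac\kappa2h_j-C_1\sqrt{e_j}.\tag{14}$$

*Step 4: Summation.* We absorb the error term in an additional coordinate. In $\mathbb R^{n+1}$ put

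$$z_j=\Big(q(s_j),\ (C_1+1)\sum_{i<j}\sqrt{e_i}\Big),\qquad\tilde g_j=\frac{(g_j,1)}{\sqrt2}.$$

By (13), $\|z_{j+1}-z_j\|\le\tau_j:=C_2(h_j+\sqrt{e_j})$. By (14), for $l>j$,

$$\tilde g_j\cdot(z_l-z_j)\ge\tfrac1{\sqrt2}\big(\tfrac\kappa2h_j+\sqrt{e_j}\big)\ge c\,\tau_j.$$

Since $\|z_j\|\le C$, Lemma 2 yields $\sum_{j<j_*}h_j\le C$. Together with $h_{j_*}\le C$ this gives $\gamma(T-t_1)\le C$. □

**Proof of Theorem 1.** Let $t_0<T<T_*$. By (6), the cost of a test solution has a bound that is independent of $T$. By (4) and (5), the hypotheses of Lemma 3 hold at $t_1=t_0$ with a number $B$ that is independent of $T$. Thus $T\le t_0+C_B/\gamma$, and so $T_*<\infty$.

For $T>T_*$ and any control $u$ we have

$$J_T(u)=J_{T_*}(u)+J_{T_*,T}(u)\ge v(T_*)+J_{T_*,T}(u).$$

Since $v(T_*)=v(T)$, this is (1). Hence the solutions of $\mathbf P(T)$ are exactly the extensions by zero of those solutions of $\mathbf P(T_*)$ whose states end in $K$. □

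## 3. The Size of the Critical Horizon

The order of $T_*-t_0$ depends on whether $t_0$ is positive. Part (a) of the next theorem contains Theorem 1 of [2] as the case $N=1$, $E(x)=|x-y|$, $\beta=\gamma$. Unlike [2], we do not use controllability of the linearized system.

**Theorem 2.** *Let $t_0>0$. There are constants $\Gamma,c,C>0$, independent of $T,\beta,\gamma$, such that the following holds.*

*(a) If $\beta\ge\Gamma$ and $\gamma(T-t_0)\ge\Gamma$, then every control satisfies*

$$J_{t_0,T}(u)\le2\,(J_T(u)-v(T)).$$

*In this range, optimal states rest in $K$ from the time $t_0$ on, and the solutions do not depend on $T,\beta,\gamma$.*

*(b) If $x^0\notin K$, then $c/\gamma\le T_*-t_0\le C/\gamma$ for all $\gamma\ge1$ and $\beta\ge0$.*

**Theorem 3.** *Let $t_0=0$ and $K=\{y\}$ with $y\ne x^0$. The following bounds hold for all sufficiently large $\gamma$, with constants independent of $\gamma$.*

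*(a) For fixed $\beta\geq 0$ we have $T_*\le C\gamma^{-1/2}$. If $\sigma$ is bounded, also $T_*\ge c\gamma^{-1/2}$.*

*(b) For the problem of [2], that is, for $N=1$, $E(x)=|x-y|$ and $\beta=\gamma$, we have*

$$1\le T_*\le1+C\gamma^{-1/2}.$$

*For this problem with $T\le1$ and any $\gamma>0$, the only solution is $u=0$.*

For Theorem 2 we use a rescaling of time, as in [4,6]. Let $v_0$ be the infimum of $\int_0^{t_0}r$ over the relaxed controls with $x(t_0)\in K$. It is finite by the construction before (6), it does not depend on $\beta,\gamma$, and $\sup v\le v_0$.

**Lemma 4.** *Let $t_0>0$. There is a constant $C_0>0$ such that for all ordinary or relaxed controls and all $t\ge t_0$,*

$$v_0\le\frac t{t_0}\int_0^tr\,ds+C_0E(x(t)).$$

**Proof of Lemma 4.** By truncation it suffices to consider relaxed controls. For $\lambda\ge1$, replace each atom by $s\mapsto(\lambda W(\lambda s),A(\lambda s),b(\lambda s))$ and each weight by $s\mapsto\alpha(\lambda s)$. The state then runs through the same curve $\lambda$ times as fast, and $\int r$ grows at most by the factor $\lambda$. So we may assume $t=t_0$.

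We may also assume $\int_0^{t_0}r\le v_0$. Then $x(t_0)$ lies in a fixed bounded subset of some $\mathcal D(\rho)$. Put $\theta=\operatorname{dist}(x(t_0),K)\le E(x(t_0))/\kappa$. If $\theta\ge\min\{\delta,t_0/2\}$, the assertion holds for large $C_0$. Otherwise compress the control to $[0,t_0-\theta]$ and then move to $K$ with unit speed by Lemma 1. This gives

$$v_0\le\frac{t_0}{t_0-\theta}\int_0^{t_0}r\,ds+C\theta\le\int_0^{t_0}r\,ds+\Big(\frac{2v_0}{t_0}+C\Big)\theta.\qquad□$$

**Proof of Theorem 2.** (a) Put $\Gamma=2C_0\max\{1,L\}$. As in [2, Lemma 1], we have

$$E(x(t_0))\le\frac1{T-t_0}\int_{t_0}^TE(x)\,dt+L\int_{t_0}^T|x'|\,dt.$$

Hence $C_0E(x(t_0))\le\frac12J_{t_0,T}(u)$. Lemma 4 yields $J_T(u)\ge v_0+\frac12J_{t_0,T}(u)$, and so $v(T)=v_0$. The solutions are exactly the controls that reach $K$ at $t_0$ with cost $v_0$ and vanish afterwards.

(b) If $\beta\ge\Gamma$, the proof of (a) gives $T_*\le t_0+\Gamma/\gamma$. Let $\beta<\Gamma$ and $t_0+2C_0/\gamma\le T<T_*$. If there is no such $T$, the upper bound holds. For a test solution, let $t_1$ minimize $e$ on $[t_0,t_0+2C_0/\gamma]$. By Lemma 4,

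$$\int_0^{t_1}r\,dt+2C_0e(t_1)\le J_T(\mu)\le v_0+\frac1\gamma\le\frac{t_1}{t_0}\int_0^{t_1}r\,dt+C_0e(t_1)+\frac1\gamma.$$

Since $\int_0^{t_1}r\le v_0+1$ and $t_1-t_0\le2C_0/\gamma$, we get $\gamma e(t_1)\le C$. By (4) and (5), Lemma 3 applies with $B$ independent of $T,\beta,\gamma$. This proves the upper bound.

A control on $[0,t_0+1]$ either keeps $E(x)\ge E(x^0)/2$ or moves the state by at least $E(x^0)/(2L)$. By (4), the second alternative requires $\int r\ge c$. In both cases the cost is at least $c$. Comparison with the zero control gives

$$c\le v(t_0+1)\le v(T_*)\le\gamma(T_*-t_0)E(x^0).\qquad□$$

**Proof of Theorem 3.** We begin with an observation. Suppose that, for some $S\le T$, a test solution satisfies

$$\gamma\int_t^Se\,ds\le Ce(t)\sqrt{1+\gamma e(t)},\qquad t\in[0,S].\tag{15}$$

Let $t_1$ be the first time in $[0,S]$ with $\gamma e\le1$, and let $t_1=S$ if there is none. By (15), from a level $\hat e\ge1/\gamma$ it takes a time of at most $C\sqrt{\hat e/\gamma}$ to reach either the level $\hat e/2$ or the time $S$. Summation over the levels $\hat e=2^{-j}E(x^0)$ shows that

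$$t_1\le C\gamma^{-1/2}.\tag{16}$$

(a) Let $0<T<T_*$. We have $U\le Ce\sqrt{1+\gamma e}$ on $[0,T]$. In a fixed small neighborhood of $y$ this is (11). Outside it follows from $U\le C\sqrt\gamma$, which is a consequence of (6) with $\tau=\gamma^{-1/2}$. So (15) holds with $S=T$. If $t_1<T$, then $e(t_1)\le1/\gamma$ and $U(t_1)\le C/\gamma$. For large $\gamma$, Lemma 3 applies with a fixed $B$ and gives $T-t_1\le C/\gamma$. With (16), the upper bound follows.

If $\sigma$ is bounded, then $\|x'\|\le C\sqrt r$. So every control satisfies

$$r+\gamma E(x)\ge c\sqrt\gamma\,\Big|\frac{d}{dt}E(x)^{3/2}\Big|.$$

On $[0,1]$, the cost is therefore at least $c\sqrt\gamma$ if the loss falls to $E(x^0)/2$, and at least $c\gamma$ otherwise. Thus $c\sqrt\gamma\le v(1)\le v(T_*)\le\gamma T_*E(x^0)$.

(b) Since $E(x(t))\ge E(x^0)-\int_0^T|x'|$, we have

$$J_T(u)\ge\int_0^Tr\,dt+\gamma TE(x^0)+\gamma(1-T)\int_0^T|x'|\,dt.$$

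For $T\le1$, the only solution is therefore $u=0$, and $v(T)=\gamma TE(x^0)$. Hence $T_*\ge1$.

For the upper bound it suffices to show $T\le1+C\gamma^{-1/2}$ whenever $1<T<\min\{T_*,2\}$. Take a test solution. Choose $\bar b$ with $\sigma(\bar b)\ne0$. The single neuron $(V/\sigma(\bar b),0,\bar b)$ generates the velocity $V$ at every state, with

$$\ell\le\gamma|V|+C(1+\|V\|^2).\tag{17}$$

The comparison that led to (11) now gives $U\le\gamma e+Ce\sqrt{1+\gamma e}$ on $[0,T]$. The derivative term contributes at least $\gamma(e(t)-e(T))$ to $U(t)$. By (8) and $H\ge0$, we also have $\int_{T-1}^Te\ge e(T)$. So for $t\le T-1$,

$$\int_t^Tr\,ds+\gamma\int_t^{T-1}e\,ds\le Ce(t)\sqrt{1+\gamma e(t)}.$$

Thus (15) holds with $S=T-1$. If $t_1=T-1$, we are done by (16). Otherwise $\gamma e(t_1)\le1$ and $\int_{t_1}^Tr\le C/\gamma$. Then (9), $q(T)=0$ and Gronwall's lemma give $\|q\|\le C\gamma$ on $[t_1,T]$. So the integral over $[t_1,T]$ of the bound for $\|\zeta\|$ in (9) is at most a constant $C_3$. Let $\gamma>C_3$.

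We denote coordinates by superscripts. Since $e(T)>0$, there is an $i$ with $x^i(T)\ne y^i$. Let $x^i(T)>y^i$, the other case being symmetric. Let $(t_2,T]\subset(t_1,T]$ be the maximal interval on which $x^i>y^i$. There $\xi^i=1$, and so

$$q^i(t)\le-\gamma(T-t)+C_3<\gamma,\qquad t\in[t_2,T].\tag{18}$$

Almost everywhere on this interval, each atom of positive weight maximizes $q\cdot f-\gamma|f|-r$. Such an atom has $f^i\le0$, since otherwise setting the $i$-th row of $W$ to zero would increase this expression. Hence $x^i(t_2)\ge x^i(T)>y^i$, which forces $t_2=t_1$.

Finally, test $H$ at $t_1$ with (17) and the negative $i$-th unit vector. By (8), $-q^i(t_1)-\gamma-C\le1$. With (18) this yields $T-t_1\le1+C/\gamma$, and (16) completes the proof. □

## 4. Existence of Solutions for One Sample

In [2], existence is treated for a fixed matrix $A$, and an additional regularization is expected to be necessary if $A$ is optimized. For tanh and the logistic function, the two examples in [2], the following theorem shows that none is needed.

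**Theorem 4.** *Let $N=1$. Assume that $\sigma$ is bounded, is concave on $[0,\infty)$, and satisfies $|\sigma(z)|\le\sigma(|z|)$ for all $z$. Then $\mathbf P(T)$ has a solution for all $T>t_0\ge0$, $\gamma>0$ and $\beta\ge0$.*

**Proof of Theorem 4.** On $(0,\infty)$, both $\sigma(z)/z$ and $\sigma'(z)$ are nonnegative and nonincreasing. Their product at $z=\sqrt s$ is, almost everywhere, the derivative of $\psi(s)=\sigma(\sqrt s)^2$. So $\psi$ is concave and nondecreasing. Define

$$\mathcal L(x,V)=\min\{r(u):f(x,u)=V\}.$$

This function is finite. It is lower semicontinuous because $f$ is continuous and $r$ is continuous and coercive. Since $\sigma$ is bounded, $\mathcal L(x,V)\ge c\|V\|^2$.

To see that $\mathcal L$ is convex in $V$, let $\mu$ be a mixture with atoms $(W^j,A^j,b^j)$. Put $V=f(x,\mu)$ and

$$\varrho=\sqrt{1+\|x\|^2},\qquad\omega=\sum_j\alpha_j\|W^j\|^2,\qquad s=\frac1p\sum_j\alpha_j\big(\|A^j\|^2+\|b^j\|^2\big).$$

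The inequalities of Cauchy–Schwarz and Jensen give $\|V\|^2\le\omega\,p\,\psi(\varrho^2s)$. If $V\ne0$, take $p$ equal neurons with

$$(a_i,b_i)=\frac{\sqrt s}{\varrho}\,(x,1),\qquad w_i=\frac{V}{p\,\sigma(\varrho\sqrt s)}.$$

They generate $V$ with a cost of at most $(\omega+ps)/2=r(\mu)$. If $V=0$, take $u=0$. Thus $\mathcal L(x,f(x,\mu))\le r(\mu)$, which implies convexity.

Replace $r(u)$ by $\mathcal L(x,x')$ in $J_T$. The resulting functional is a lower bound for $J_T$ and is coercive on $\{x\in H^1(0,T):x(0)=x^0\}$. Its integrand is nonnegative, lower semicontinuous in $(x,x')$ and convex in $x'$. So it is weakly sequentially lower semicontinuous [16] and has a minimizer $x$. By measurable selection [11, Chapter 2], there is a control $u$ with $f(x,u)=x'$ and $r(u)=\mathcal L(x,x')$ almost everywhere. This control solves $\mathbf P(T)$. □

## 5. Discussion

Under (A1) and (A2), the finite-time turnpike property holds whenever the data can be fitted at all. A large weight, a derivative term and a positive starting time are not needed for it. They only influence the critical horizon $T_*$, which is the depth beyond which further layers of the continuous model are not used. The expectation in [2] concerning $t_0=0$ is correct for $T>1$ and fails for $T\le1$.

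For $N\ge2$ we have not proved that the infimum in $\mathbf P(T)$ is attained. Inequality (1) and the bounds for $T_*$ hold regardless of this. The constant that comes from Lemma 2 grows rapidly with $dN$. A good bound for $T_*$ in terms of the number and the separation of the samples remains open.
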